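# One Extra Sample Replaces All Labels in Weak Supervision Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision models aggregate the votes of $m$ noisy sources, and to do so they must know which sources depend on one another. Varma et al. (2019) recover a dependency graph of degree $d$ from $O(d^2\log m)$ unlabeled samples under effective rank, irrepresentability and clustering conditions. For models of bounded width we remove these conditions and match the supervised sample complexity up to one sample. If neither class is rare and the sources have constant mean-square accuracy, then *every* structure learner that uses $n$ labeled samples can be simulated from $n+1$ unlabeled samples, efficiently and with a vanishing increase in error probability. For bounded degree we also locate the amount of accuracy that is needed. Logarithmically many samples suffice once the total squared accuracy exceeds $C\sqrt{m\log m}$, while polynomially many are necessary at $m^{1/2-\epsilon}$.

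## 1 Introduction

Hand-labeled data is often the scarcest ingredient of a learning system. Weak supervision replaces it with the votes of cheap sources, such as rules and dictionaries, and combines them in a model where the true label is latent. Sources that share logic make the same mistakes, and a model that ignores this counts their evidence twice. The graph of such dependencies therefore has to be learned, and no labels are available for the task.

Varma et al. [1] learn the graph by splitting the inverse covariance of the votes into sparse and low-rank parts. Their main theorem gives the sample sizes $O(d^2m^\tau)$ and $O(d^2\log m)$ under two effective rank conditions. It also requires irrepresentability and a graph made of disjoint clusters, and its constants involve the spectrum of the covariance. By comparing lower bounds, they suggest that hiding the label costs a factor of up to two in samples.

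We show that the cost is additive, and is at most one sample. We build a short list of possible labelings, run an arbitrary supervised learner on each, and use one further unlabeled point to choose among the resulting models. That point carries $m$ votes, which is enough to reject every inaccurate model on the list. The chosen model then reveals all $n$ labels exactly.

Our results are as follows.

- **One extra sample** (Theorem 1). Under a dense accuracy condition, the minimax risk with $n+1$ unlabeled points is at most the minimax risk with $n$ labeled points, plus $o(1)$. The graph is arbitrary, its degree may grow like $m^{0.3}$, and no correlation decay is needed. For fixed degree and width, our conditions follow from those of [1].
- **Few or weak sources** (Theorem 2). For bounded degree, an additive overhead still suffices when the total squared accuracy is only of order $\sqrt{m\log m}$.
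- **A matching threshold** (Theorem 3). The exponent $1/2$ in the previous statement cannot be lowered.

## 2 Background

**Related Work.** For fully observed Ising models, Santhanam and Wainwright [2] give information-theoretic limits, and efficient algorithms achieve logarithmic sample size without incoherence [3, 4, 5]. With latent variables, a standard tool is sparse plus low-rank decomposition [6, 7, 8]. For weak supervision, Bach et al. [9] use $O(m\log m)$ samples, and [1] obtains the rates above.

Logarithmic rates are also known for mixtures of graphical models. The rank tests of Anandkumar et al. [10] achieve them under a singular value condition, by searching over separators. They need alphabets larger than the number of classes, or grouped variables; see also [11]. Sood and Shah [12] study two-component mixtures with shared interactions, as we do. They assume that the label sequence lies in a known set of subexponential size, which excludes i.i.d. labels. To our knowledge, no earlier result matches the supervised sample complexity in its leading constant, or up to an additive term. Appendix A credits the techniques we borrow.

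**Problem Setup.** We use the model of [1] in $\pm1$ coding. The votes $X\in\{\pm1\}^m$ and the label $Y\in\{\pm1\}$ have law

$$P(x,y)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i(h_i+b_iy)x_i+h_0y\Big),$$

where $J$ is symmetric with zero diagonal. We call $b_i$ the *accuracy* of source $i$; it may have either sign. The dependency graph $G$ joins $i$ and $j$ when $J_{ij}\ne0$. Throughout, we assume:

- $G$ has maximum degree at most $d$, where $d\ge1$;
- the *width* $\max_i\big(|h_i|+|b_i|+\sum_j|J_{ij}|\big)$ is at most $w$;
- each class has probability at least $\pi\in(0,1/2]$.

The constant $w$ is arbitrary, so low-temperature models are included. Set

$$\kappa=\operatorname{sech}^2w,\qquad \lambda=\frac{\kappa^2}{1+w},\qquad f_i^y(x)=h_i+b_iy+\sum_jJ_{ij}x_j .$$

Then $\mathbb E[X_i\mid X_{-i},Y=y]=\tanh f_i^y(X)$. Write $\tanh f_i^y=\mu_i+y\Delta_i$. By the mean value theorem, $\Delta_i(x)$ has the sign of $b_i$ and

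$$\kappa|b_i|\le|\Delta_i(x)|\le|b_i|.\tag{1}$$

For a function on the cube, $\|\cdot\|_\infty$ is its largest absolute value. For an affine function this equals the $\ell_1$ norm of its coefficients.

## 3 Learning Structures by Recovering the Labels

We state the objective in Section 3.1, construct the list of labelings in Section 3.2, and give our two algorithms in Section 3.3.

### 3.1 Structure Learning Objective

A *supervised learner* $\mathcal A$ maps $n$ i.i.d. pairs $(X^t,y_t)$ to a graph. We write $\mathcal A(\ell)$ for its output on $X^1,\dots,X^n$ with label vector $\ell$, and $\operatorname{err}(\mathcal A)=\Pr[\mathcal A(y)\ne G]$. A randomized learner uses the same seed in all calls. We may assume that its output has degree at most $d$.

We also take $\mathcal A$ to be symmetric, meaning $\mathcal A(-\ell)=\mathcal A(\ell)$. This costs nothing on a family of models that is closed under renaming the two classes. Indeed, feeding a learner $\sigma\ell_1\ell$, with $\sigma$ a uniform random sign, makes it symmetric without raising its worst-case error.

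Our objective is to match $\operatorname{err}(\mathcal A)$ without seeing any label. Ordinary clustering does not obviously do this. At low temperature, a large group of dependent sources can switch its majority vote from one point to the next, and so imitate a label.

### 3.2 A Short List of Labelings

Let $\tilde X^t=(X^t,\sqrt m)$. A set $S\subseteq[n]$ defines a labeling by one pass of the perceptron. Start from $v=0$. At time $t$, predict $+1$ if $v\cdot\tilde X^t\ge0$ and $-1$ otherwise. If $t\notin S$, let $\ell_t$ be the prediction. If $t\in S$, let $\ell_t$ be its opposite and add $\ell_t\tilde X^t$ to $v$.

Given $\beta>0$, let $\mathcal L$ consist of the labelings obtained from sets with $|S|\le M:=\lceil64/(\lambda\beta)^2\rceil$. Thus $|\mathcal L|\le(n+1)^M$.

**Lemma 1.** *If $\|b\|_2^2\ge\beta^2m$, then conditionally on any label vector $y$ we have $\Pr[y\notin\mathcal L]\le ne^{-\lambda\beta^2m/4}$.*

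### 3.3 Adapting a Supervised Learner to Weak Supervision

Let $\phi(s,u)=\log\cosh u-su$ be the logistic loss. To *fit* a graph $H$ to a set of points, we choose for each $i$ an affine function $g_i$ of the $H$-neighbors of $i$, subject to $\|g_i\|_\infty\le w$. We require it to minimize $\sum_t\phi(X_i^t,g_i(X^t))$ to within an additive error of $1$. This is a convex problem in at most $d+1$ variables, and any deterministic solver may be used.

> **Algorithm 1.** Input: unlabeled points $X^0,X^1,\dots,X^n$.
>
> 1. Build $\mathcal L$ from $X^1,\dots,X^n$.
> 2. For each $\ell\in\mathcal L$ and $\sigma=\pm1$, fit $\mathcal A(\ell)$ to $\{X^t:\ell_t=\sigma\}$. Call each result $g=(g_1,\dots,g_m)$ a *candidate*.
> 3. Select the candidate $\hat g$ that minimizes $\sum_i\phi(X_i^0,g_i(X^0))$.
> 4. Form the residuals $\hat R_i^t=X_i^t-\tanh\hat g_i(X^t)$. Set $\hat\ell_t=-1$ if $\hat R^s\cdot\hat R^t\ge2\kappa^2\beta^2m$ for some $s\in[n]\setminus\{t\}$, and $\hat\ell_t=+1$ otherwise.
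> 5. Return $\hat G=\mathcal A(\hat\ell)$.

When $\|b\|_2^2$ is much smaller than $m$, the fitting errors overwhelm the signal. Our second algorithm fits no parameters. It uses $r$ additional unlabeled points $W^1,\dots,W^r$ and a lower bound $B$ on $\|b\|_2^2$. Put $p=1/(1+e^{2w})$ and $L=\lfloor\pi r/4\rfloor$. Given a graph $H$, we say that points *match at $i$* if they agree on all $H$-neighbors of $i$.

> **Procedure $\mathrm{Label}(H)$.**
>
> 1. For distinct $s,t,u,v\in[r]$, compute
> $$Q(s,t,u,v)=\sum_i\mathbf 1\{W^s,W^t,W^u,W^v\text{ match at }i\}\,(W_i^s-W_i^t)(W_i^u-W_i^v).$$
> Join $s$ and $t$ if $Q(s,t,u,v)\ge2\kappa^2p^{6d}B$ for some $u,v$. Return "fail" unless this gives a complete bipartite graph on $[r]$ with at least $2L$ points on each side.
> 2. Name the sides $+$ and $-$. On each side, the first $L$ points form batch one and the next $L$ form batch two. Given $x$, let $M_i$ indicate that all four batches contain a point matching $x$ at $i$. Let $\xi_i^\pm$ and $\zeta_i^\pm$ be the $i$th votes of the first such points in batches one and two, respectively. Put
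> $$S_H(x)=\sum_iM_i\,\frac{\xi_i^+-\xi_i^-}{2}\Big(x_i-\frac{\zeta_i^++\zeta_i^-}{2}\Big).$$
> Return $(\operatorname{sign}S_H(X^t))_{t\le n}$, regarded up to a global sign.

We will show that this procedure works when $H$ contains $G$. We do not know which graphs do, so we compare unions.

> **Algorithm 2.** Let $\mathcal H=\{\mathcal A(\ell):\ell\in\{\pm1\}^n\}$. Find $H\in\mathcal H$ for which $\mathrm{Label}(H\cup H')$ is one and the same labeling $\hat\ell$ for all $H'\in\mathcal H$. Return $\hat G=\mathcal A(\hat\ell)$, or the empty graph if there is no such $H$.

## 4 Analysis

We first give three estimates that hold at every temperature. We then state two conditions on the accuracies and the guarantee that follows from each. All proofs are in Appendix B.

### 4.1 Controlling Sums over Sources

For a collection of points, *column $j$* is the vector of their $j$th votes. Given a graph $H$, let $N_H[i]$ consist of $i$ and its neighbors. Let $\mathbb E_i$ denote expectation conditional on all columns outside $N_H[i]$. Put $\chi=4d^2+1$ and $\Gamma=1+8d/\lambda$.

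**Lemma 2.** *Let $H$ be a fixed graph of degree at most $2d$, let $V_i$ be a function of the columns in $N_H[i]$, and let $t>0$.*

*(a) If $\mathbb E_ie^{V_i}\le1$ for all $i$, then $\Pr[\sum_iV_i\ge t]\le e^{-t/\chi}$.*

*(b) If $|V_i|\le4$ and $\mathbb E_iV_i\le v_i$ for constants $v_i$, then $\Pr[\sum_i(V_i-v_i)\ge t]\le e^{-t^2/(32\chi m)}$.*

The next lemma shows that an affine function which is large somewhere on the cube is also visible in mean square.

**Lemma 3.** *In an Ising model of width at most $w$, $\operatorname{Var}(a\cdot X)\ge\lambda\|a\|_2^2$ for every $a$. Every affine function $e$ of at most $2d$ variables satisfies $\|e\|_\infty^2\le\Gamma\,\mathbb E\,e(X)^2$.*

Conditioning on the label and on some votes leaves an Ising model of width at most $w$ on the other votes. Lemma 3 therefore applies to these conditional laws too.

**Lemma 4.** *Fit $G$ to $N\ge d^2$ independent points of class $y$, and let $e_i=g_i-f_i^y$. Let $X^0$ be a fresh point of class $y$. With $C=C(w)$, and with $\mathbb E_i$ defined by $G$,*

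$$\mathbb E\,e_i(X^0)^2\le Cd/N,\qquad \mathbb E_i\|e_i\|_\infty^2\le Cd^2/N .$$

### 4.2 Conditions on the Accuracies & Main Results

**Definition 1 (Dense accuracy).** The model satisfies $\mathrm{DA}(\beta)$ if $\|b\|_2^2\ge\beta^2m$.

This holds, for example, when a constant fraction of the sources have accuracy bounded away from zero.

**Definition 2 (Aggregate accuracy).** For $0<\beta\le1$, the model satisfies $\mathrm{AA}(B,\beta)$ if $\|b\|_2^2\ge\max\{B,\beta\|b\|_1\}$.

If $k$ sources have $|b_i|\ge\beta$ and the others have $b_i=0$, this holds with $B=k\beta^2$.

The strong source block (SSB) condition of [1] bounds the effective rank of $\Sigma_O=\operatorname{Cov}(X)$ by $O(d)$. Together with the cluster structure assumed there, it implies both dense accuracy and class balance.

**Lemma 5.** *Suppose that the width is at most $w$, each component of $G$ has at most $d+1$ vertices, and $\operatorname{tr}\Sigma_O/\|\Sigma_O\|\le\rho$. If $m\ge2\rho(d+1)/\kappa$, then $\mathrm{DA}(\beta)$ holds with $\beta^2=\kappa/(2\rho(d+1)^2)$, and each class has probability at least $\kappa/(8\rho)$.*

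The other condition of [1], source block decay (SBD), divides the sources into $o(m)$ such clusters, so it cannot hold at fixed $d$. For fixed $d$ and $w$ and large $m$, the following theorem thus covers every model in the main theorem of [1].

**Theorem 1 (Dense Accuracy Case).** *Assume $\mathrm{DA}(\beta)$. There are $C,c>0$, depending only on $w,\beta,\pi$, such that for all $m,d,n$ and every supervised learner $\mathcal A$, Algorithm 1 on $n+1$ unlabeled points satisfies*

$$\Pr[\hat G\ne G]\le\operatorname{err}(\mathcal A)+\eta,\qquad \eta=\frac{Cd^2}{n}\mathbf 1\{n<Cd^3\}+2e^{-\pi n/8}+(n+1)^Ce^{-cm/d^3}.$$

*It uses at most $(n+1)^C$ calls to $\mathcal A$ and $m(n+d)^C$ further arithmetic operations.*

Let $\mathcal M$ be the family of all models in our setup that satisfy $\mathrm{DA}(\beta)$ and whose nonzero couplings have magnitude at least $\alpha$. Let $\mathcal R_{\rm sup}(n)$ and $\mathcal R_{\rm ws}(n)$ be the minimax probabilities of missing $G$ over $\mathcal M$, from $n$ labeled and $n$ unlabeled points respectively.

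**Corollary 1.** *Fix $w,\beta,\pi$. Let $d\le m^{0.3}$ and $1/m\le\alpha\le\min\{w/d,\,w-\beta\}$. Then for every $n$,*

$$\mathcal R_{\rm sup}(n+1)\le\mathcal R_{\rm ws}(n+1)\le\mathcal R_{\rm sup}(n)+\frac{C}{\sqrt{\log m}}.$$

*If moreover $d$ and $\alpha$ are fixed and $\alpha^2<\pi/4$, then $\mathcal R_{\rm ws}(n+1)\le(1+o(1))\mathcal R_{\rm sup}(n)$ as $m\to\infty$, uniformly in $n\le\sqrt m$.*

The requirement $d\le w/\alpha$ loses nothing, since the width already bounds the degree by $w/\alpha$. The second statement covers the polynomially small error probabilities considered in [1].

**Theorem 2 (Aggregate Accuracy Case).** *Assume $\mathrm{AA}(B,\beta)$. There are $C,c>0$, depending only on $d,w,\pi$, such that for $r\ge C\log(2/\beta)$ and every supervised learner $\mathcal A$, Algorithm 2 on $n+r$ unlabeled points satisfies*

$$\Pr[\hat G\ne G]\le\operatorname{err}(\mathcal A)+2e^{-\pi r/8}+2^{n+2}(n+r^4)e^{-cB^2/m}.$$

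*It uses $2^n$ calls to $\mathcal A$ and $4^n\operatorname{poly}(m,n,r)$ further operations.*

For $n=O(\log m)$ and constant $\beta$, a large enough multiple of $\sqrt{m\log m}$ informative sources therefore suffices. Any fixed excess error is then reached with a constant number of extra points.

To obtain explicit rates, we use Corollary 1 and Theorem 3 of [5]. They recover the graph of an Ising model of width $w$ and minimum coupling $\alpha$, with probability $1-\delta$, from $N=O(w^2e^{12w}\alpha^{-4}\log(m/\delta))$ samples. For fixed $w$ and $\alpha$, the time is $O(Nm^2\log m)$.

**Corollary 2.** *Fix $d,w,\pi,\tau>0$ and a minimum coupling $\alpha>0$. There is a constant $C$ such that, whenever $\|b\|_2^2\ge C\sqrt{m\log m}$, the graph is recovered with probability at least $1-m^{-\tau}$ from $O(\log m)$ unlabeled points in polynomial time. Under $\mathrm{DA}(\beta)$ with fixed $\beta$ and large $m$, the time is $m^2\operatorname{polylog}m$.*

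The first statement allows every source to have accuracy as small as $m^{-1/4+\epsilon}$. Table 1 summarizes the comparison with earlier work.

| Method | Main conditions | Unlabeled samples |
|---|---|---|
| Rank tests [10] | large alphabets, singular values at least $\rho_{\min}$ | $O(\rho_{\min}^{-2}\log m)$ |
| Robust PCA [1] | SBD, clusters, irrepresentability | $O(d^2m^\tau)$ |
| Robust PCA [1] | SSB, clusters, irrepresentability | $O(d^2\log m)$ |
| Theorem 1 | DA | $n+1$ |
| Theorem 2 | AA with $B\ge C\sqrt{m\log m}$, fixed $d$, $n=O(\log m)$ | $n+O(\log(2/\beta))$ |

*Table 1. Here $n$ is the sample size of any supervised learner, including an optimal one. The last row is for a fixed excess error.*

## 5 Information-Theoretic Lower Bound

We now ask whether any method can work with much less total accuracy than Theorem 2 requires. The obstacle is that two accurate sources look exactly like two uninformative sources joined by an edge. Only the other sources can separate these explanations.

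**Theorem 3.** *Let $0<\beta\le w$, $1\le k\le m-2$ and $\tanh\alpha\le\tanh^2w$. Consider the models with degree at most one, width at most $w$, uniform labels, nonzero couplings at least $\alpha$, and at least $k$ nonzero accuracies, all of magnitude at least $\beta$. If*

$$k^2\big(\cosh(n\beta^2)-1\big)\le\frac{m-2}{20},$$

*then every estimator of $G$ from $n$ unlabeled points errs with probability greater than $1/3$ on one of these models.*

With labels, $C(w,\alpha)\log m$ points suffice for this family, whatever $k$ and $\beta$ are [5]. The theorem has two consequences.

*Many weak sources.* Take $k=m-2$ and $\beta^2=B/(m-2)$. Since $\cosh u-1\le u^2$ on $[0,1]$, more than $\sqrt{(m-2)/20}\,/B$ points are necessary. Combined with Corollary 2, this shows that the sample complexity under the assumption $\|b\|_2^2\ge m^a$ is logarithmic for $a>1/2$ and at least polynomial for $a<1/2$.

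*Few informative sources.* Fix $\beta$. Since $\cosh u-1\le e^u/2$, more than $\beta^{-2}\log\frac{m-2}{10k^2}$ points are necessary. For $k\le m^{1/2-\epsilon}$ and small $\beta$, hiding the label thus costs an arbitrarily large factor. For $k\ge m^{1/2+\epsilon}$ it costs an additive constant, by Theorem 2.

The lower bound of [1] is consistent with Theorem 1. In its ensemble, the law of $Y$ given the votes is the same for every graph, so that bound also holds when the labels are revealed. The gap computed there is relative to a model with no label vertex.

## 6 Conclusion

Under dense accuracy, one unlabeled point does the work of all the labels, so supervised guarantees for structure learning transfer to weak supervision with their constants intact. For bounded degree, logarithmic sample complexity persists down to total squared accuracy $m^{1/2+o(1)}$ and no further.

Our bounds need bounded width, and Theorem 1 is informative only when $d^3\log n\ll m$. For growing $d$ or $w$, we do not claim that our conditions follow from those of [1]. We also do not know whether the one extra point is necessary.

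## Appendix A: Glossary & Extended Related Work

| Symbol | Meaning |
|---|---|
| $d,\ w,\ \pi$ | bounds on degree, width and class probability |
| $b,\ J$ | accuracies and couplings |
| $f_i^y,\ \mu_i,\ \Delta_i$ | local field, with $\tanh f_i^y=\mu_i+y\Delta_i$ |
| $\kappa,\ \lambda,\ p$ | $\operatorname{sech}^2w,\ \ \kappa^2/(1+w),\ \ 1/(1+e^{2w})$ |
| $\Gamma,\ \chi$ | $1+8d/\lambda,\ \ 4d^2+1$ |
| $\mathbb E_i$ | expectation given the columns outside $N_H[i]$ |

**Extended Related Work.** Enumerating assignments of samples to components and selecting on fresh data is a known reduction for mixture density estimation, where it has multiplicative overhead [13]. That one Ising sample supports estimation within a family of low complexity is due to [14, 15], and variance bounds of the kind in Lemma 3 appear in [15]. Lemma 1 uses Novikoff's mistake bound [16] and the device of indexing labelings by mistake times [17]. Lemma 2 combines Besag's coding sets [18] with Janson's coloring argument [19]. Matching on neighbors is related to the conditioning on separators in [10, 11]. Theorem 3 uses the second moment method of sparse signal detection, as in [20].

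## Appendix B: Proofs

We begin with Lemmas 2 and 3, on which the other proofs rely. The constants $C$ and $c$ may change from line to line.

### Proof of Lemma 2

Each set $N_H[i]$ meets at most $4d^2$ others. We can therefore color $[m]$ with $\chi$ colors so that sets of the same color are disjoint.

Let $I$ be a color class and $i\in I$. Every $V_j$ with $j\in I\setminus\{i\}$ depends only on columns outside $N_H[i]$. Removing the factors one at a time gives $\mathbb E\prod_{i\in I}e^{V_i}\le1$. Hölder's inequality over the colors gives $\mathbb E\exp(\sum_iV_i/\chi)\le1$, and Markov's inequality proves (a).

For (b), Hoeffding's lemma gives $\mathbb E_ie^{s(V_i-v_i)-8s^2}\le1$ for $s\ge0$. Apply (a) to these exponents with $s=t/(16m)$. ∎

### Proof of Lemma 3

Let $f_j$ be the local fields and $R_j=X_j-\tanh f_j(X)$. Any function $F$ can be written as $F_0+x_j\partial_jF$, where $F_0$ and $\partial_jF$ do not depend on $x_j$. Conditioning on $X_{-j}$ gives

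$$\mathbb E[R_jF]=\mathbb E[\operatorname{sech}^2(f_j)\,\partial_jF].$$

Put $U=\sum_ja_jR_j$. Then $\mathbb EU=0$ and $\mathbb E[U\,(a\cdot X)]\ge\kappa\|a\|_2^2$. Since $\partial_jR_j=1$ and $|\partial_jR_l|\le|J_{jl}|$ for $l\ne j$,

$$\mathbb EU^2\le\|a\|_2^2+\sum_{j\ne l}|a_ja_lJ_{jl}|\le(1+w)\|a\|_2^2 .$$

Cauchy–Schwarz gives the variance bound.

Now let $e=a_0+a\cdot x$, where $a$ has at most $2d$ nonzero entries. Then

$$\|e\|_\infty\le|\mathbb Ee|+2\|a\|_1\le|\mathbb Ee|+\sqrt{8d/\lambda}\,\sqrt{\operatorname{Var}e}\le\sqrt{\Gamma\,\mathbb Ee^2}.\qquad∎$$

### Proof of Lemma 1

Let $\psi(t)$ be the log-partition function of the Ising model with couplings $J$ and fields $h+tb$. By Lemma 3, $\psi''\ge\lambda\|b\|_2^2$ on $[-1,1]$. With $\theta=\psi'(0)$ and $\sigma=\pm1$,

$$\mathbb E\big[e^{-\sigma(b\cdot X-\theta)}\mid Y=\sigma\big]=e^{\psi(0)+\sigma\theta-\psi(\sigma)}\le e^{-\lambda\|b\|_2^2/2}.$$

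By Markov's inequality, outside an event of probability $ne^{-\lambda\|b\|_2^2/4}$, all points satisfy

$$y_t(b\cdot X^t-\theta)\ge\gamma:=\lambda\|b\|_2^2/4.$$

Novikoff's theorem [16] states that if $y_t\,u\cdot\tilde X^t\ge\gamma$ for all $t$, then the perceptron makes at most $\|u\|_2^2\max_t\|\tilde X^t\|_2^2/\gamma^2$ mistakes. Take $u=(b,-\theta/\sqrt m)$. We have $\|\tilde X^t\|_2^2=2m$, and $\|u\|_2^2\le2\|b\|_2^2$ because $|\theta|\le\|b\|_1$. There are thus at most $64m/(\lambda^2\|b\|_2^2)\le M$ mistakes. Taking $S$ to be the set of mistake times produces $y$. ∎

### Proof of Lemma 4

We argue either unconditionally or conditionally on the columns outside $N_G[i]$. In both cases the points are independent and Lemma 3 applies to each of them.

Let $z_t$ consist of a $1$ followed by the votes of the neighbors of $i$ in point $t$. Put $\hat\Sigma=N^{-1}\sum_tz_tz_t^\top$ and $\Sigma=\mathbb E\hat\Sigma$. Lemma 3 gives $(a\cdot z)^2\le\Gamma a^\top\Sigma a$ for all $a$ and all possible values $z$. Hence $\Sigma$ is invertible and $z^\top\Sigma^{-1}z\le\Gamma$.

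We use the matrix Chernoff bound [21]. If independent positive semidefinite $q\times q$ matrices have norm at most $\Gamma$ and their sum has mean $NI$, then the sum dominates $NI/2$ except with probability $qe^{-N/(8\Gamma)}$. Apply this to the matrices $\Sigma^{-1/2}z_tz_t^\top\Sigma^{-1/2}$. Since $N\ge d^2$, we obtain $\hat\Sigma\succeq\Sigma/2$ except with probability

$$(d+1)e^{-N/(8\Gamma)}\le2(d+1)(8\Gamma/N)^2\le Cd/N.$$

Let $a$ be the coefficient vector of $e_i$, and set

$$s^2=a^\top\Sigma a,\qquad u=\sum_t\big(X_i^t-\tanh f_i^y(X^t)\big)z_t,\qquad K^2=u^\top\Sigma^{-1}u.$$

The summands of $u$ are independent and centered, and each residual has conditional variance at most $1$. So $\mathbb EK^2\le N(d+1)$.

The true field $f_i^y$ is feasible, and $\phi$ is $\kappa$-strongly convex in its second argument on $[-w,w]$. Therefore $\frac{\kappa N}2a^\top\hat\Sigma a\le a\cdot u+1$. When $\hat\Sigma\succeq\Sigma/2$, this gives $\kappa Ns^2/4\le sK+1$, and so

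$$s^2\le\frac{16K^2}{(\kappa N)^2}+\frac8{\kappa N}.$$

Otherwise we use $s^2\le4w^2$. Together these give $\mathbb Es^2\le Cd/N$.

Unconditionally, $s^2$ is the mean of $e_i(X^0)^2$ over $X^0$, which proves the first claim. Conditionally, $\|e_i\|_\infty^2\le\Gamma s^2$ proves the second. ∎

### Proof of Lemma 5

Let $\Sigma_t$ be the covariance under fields $h+tb$. It is block diagonal with entries in $[-1,1]$, so $\|\Sigma_t\|\le d+1$. Half the difference between the class means is $v=\frac12\int_{-1}^1\Sigma_tb\,dt$. Hence $\|v\|_2\le(d+1)\|b\|_2$, and also $\|v\|_2^2\le m$.

We have $\Sigma_O=\mathbb E\Sigma_Y+\operatorname{Var}(Y)vv^\top$. Each vote has conditional variance at least $\kappa$, so $\operatorname{tr}\Sigma_O\ge\kappa m$. Thus

$$\operatorname{Var}(Y)\|v\|_2^2\ge\frac{\kappa m}\rho-(d+1)\ge\frac{\kappa m}{2\rho}.$$

The two claims follow from $\operatorname{Var}Y\le1$ and $\operatorname{Var}Y\le4\min_y\Pr[Y=y]$. ∎

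### Proof of Theorem 1

We show that every inaccurate candidate has large loss at $X^0$, that the true fit has small loss, and that any accurate candidate reveals the labels.

The bound is trivial for $n<Cd^2$, so assume $\pi n/2\ge\max\{d^2,2\}$. Except with probability $2e^{-\pi n/8}$, each class has at least $\pi n/2$ points among $X^1,\dots,X^n$. Condition on such labels $y$, on the label $y_0$ of $X^0$, and on the seed of $\mathcal A$. Put

$$f_i=f_i^{y_0},\qquad\varepsilon=\frac{\kappa^2\beta^2}4,\qquad T=\frac{\kappa\varepsilon^2m}{16\Gamma}.$$

Then $T\ge cm/d$ and $T/\chi\ge cm/d^3$. For a candidate $g$, write

$$e_i=g_i-f_i,\qquad \mathcal E(g)=\sum_i\|e_i\|_\infty^2,\qquad Z_i=\phi(X_i^0,g_i(X^0))-\phi(X_i^0,f_i(X^0)).$$

Step 3 of the algorithm minimizes $Z(g)=\sum_iZ_i$.

**Inaccurate candidates.** Condition also on $X^1,\dots,X^n$. This fixes the candidates and does not change the law of $X^0$. Let $g$ be a candidate fitted on a graph $H$. With all functions evaluated at $X^0$, strong convexity of $\log\cosh$ gives

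$$\mathbb E\big[e^{-Z_i/2}\mid X^0_{-i}\big]=\frac{\cosh((f_i+g_i)/2)}{\sqrt{\cosh f_i\cosh g_i}}\le e^{-\kappa e_i^2/8}\le1-\frac{\kappa e_i^2}{16}.$$

The last step uses $\kappa e_i^2/8\le\kappa w^2/2\le1$. Define $\mathbb E_i$ by the graph $G\cup H$. Lemma 3 gives

$$\mathbb E_ie^{-Z_i/2}\le\exp\big(-\kappa\|e_i\|_\infty^2/(16\Gamma)\big).$$

Apply Lemma 2(a) to $V_i=-Z_i/2+\kappa\|e_i\|_\infty^2/(16\Gamma)$. If $\mathcal E(g)>\varepsilon^2m$ and $Z(g)\le T$, then $\sum_iV_i\ge T/2$. A union bound shows that, except with probability $2(n+1)^Me^{-T/(2\chi)}$,

$$\text{every candidate with }Z(g)\le T\text{ has }\mathcal E(g)\le\varepsilon^2m.\tag{2}$$

**The true fit.** We no longer condition on $X^1,\dots,X^n$. Let $g^*$ be the fit of $G$ to those points among them that have label $y_0$. It is defined whether or not the algorithm finds it, and in this step $e_i$ and $Z_i$ refer to it.

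Let $R_i^t=X_i^t-\tanh f_i(X^t)$. Since $(\log\cosh)''\le1$, we have $Z_i\le-R_i^0e_i+e_i^2/2$ at $X^0$. Given the training points and $X^0_{-i}$, the variable $R_i^0$ is centered and has range $2$. Hoeffding's lemma then shows that $e^{Z_i-e_i(X^0)^2}$ has conditional mean at most $1$. By Lemma 2(a), applied to $X^0$ given the training points,

$$Z(g^*)\le\sum_ie_i(X^0)^2+T/2$$

except with probability $e^{-T/(2\chi)}$. By Lemma 4 and Markov's inequality, $\sum_ie_i(X^0)^2\le T/2$ except with probability $Cmd/(nT)\le Cd^2/n$.

For $n\ge Cd^3$ we improve this last estimate. The variable $u_i=\|e_i\|_\infty^2/(4w^2)$ lies in $[0,1]$ and depends only on the training columns in $N_G[i]$. Lemma 4 gives $\mathbb E_ie^{u_i}\le1+2\mathbb E_iu_i\le e^{C'd^2/n}$. By Lemma 2(a), except with probability $e^{-T/(16w^2\chi)}$,

$$\sum_ie_i(X^0)^2\le\mathcal E(g^*)\le4w^2C'md^2/n+T/4\le T/2,$$

provided $C$ is large enough. In either case we have shown that, outside the stated events,

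$$Z(g^*)\le T.\tag{3}$$

**Recovering the labels.** Fix distinct $s,t\in[n]$. Given all columns except $i$, the product $R_i^sR_i^t$ has mean

$$(y_s-y_0)(y_t-y_0)\,\Delta_i(X^s)\Delta_i(X^t).$$

By (1), this is at least $4\kappa^2b_i^2$ if $y_s=y_t=-y_0$. Otherwise it is zero. Apply Lemma 2(b) to these products and to their negatives. Except with probability $n^2e^{-cm/d^2}$, all pairs satisfy

$$R^s\cdot R^t>3\kappa^2\beta^2m\ \text{ if }y_s=y_t=-y_0,\qquad R^s\cdot R^t<\kappa^2\beta^2m\ \text{ otherwise.}\tag{4}$$

For any $\hat g$ with $\mathcal E(\hat g)\le\varepsilon^2m$, we have the deterministic bound

$$|\hat R^s\cdot\hat R^t-R^s\cdot R^t|\le4\sum_i\|\hat g_i-f_i\|_\infty\le4\varepsilon m=\kappa^2\beta^2m.$$

The class $-y_0$ has at least two points. Under (4), Step 4 therefore returns $\hat\ell=y_0y$.

**Remainder of the proof.** Suppose that $\mathcal A(y)=G$, that $y\in\mathcal L$, and that (2)–(4) hold. Then $g^*$ is a candidate, so $Z(\hat g)\le T$, and (2) gives $\mathcal E(\hat g)\le\varepsilon^2m$. Hence $\hat\ell=\pm y$, and $\hat G=G$ by the symmetry of $\mathcal A$. Apart from $\operatorname{err}(\mathcal A)$, the failure probabilities above and in Lemma 1 sum to at most $\eta$. The running time follows from $|\mathcal L|\le(n+1)^M$. ∎

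### Proof of Theorem 2

Except with probability $2e^{-\pi r/8}$, each class has at least $\pi r/2\ge2L$ points among $W^1,\dots,W^r$. Condition on all labels, assuming this, and on the seed of $\mathcal A$. Choose $C$ so that

$$4(1-p^{2d})^L\le\kappa^2\beta/8.\tag{5}$$

In particular $L\ge1$. Each vote takes either value with probability at least $p$, given any other votes. So each pattern on at most $2d$ votes has conditional probability at least $p^{2d}$.

Condition for now on $X^1,\dots,X^n$, which fixes $\mathcal H$. Fix $H=G\cup H'$ with $H'\in\mathcal H$. Points that match at $i$ then have the same values of $\mu_i$ and $\Delta_i$.

**Splitting the extra points.** If $W^s$ and $W^t$ have the same label, the $i$th term of $Q(s,t,u,v)$ has mean zero given the other columns, for all $u,v$.

If their labels differ, choose $u$ in the class of $s$ and $v$ in the class of $t$. The same conditional mean is now $4\Delta_i(W^s)^2$ times the matching indicator. Its $\mathbb E_i$-expectation is at least $4\kappa^2p^{6d}b_i^2$.

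By Lemma 2(b), except with probability $r^4e^{-cB^2/m}$, the procedure joins exactly the pairs with different labels.

**Labeling the training points.** We analyze $S_H$ with batches formed from the true classes. On the preceding event this is the statistic that the procedure computes, up to a global sign. Define

$$S^*(x)=\sum_i\Delta_i(x)\big(x_i-\mu_i(x)\big).$$

Fix $x=X^t$. Given all columns of the extra points except column $i$, the indicator $M_i$ and the four selected points are determined. Their $i$th votes are independent, with means $\mu_i(x)\pm\Delta_i(x)$. The $i$th term of $S_H(x)$ therefore has conditional mean $M_i\Delta_i(x)(x_i-\mu_i(x))$.

By (5), $\mathbb E_i(1-M_i)\le\kappa^2\beta/8$. By (1), the $\mathbb E_i$-expectation of this term is then within $\kappa^2\beta|b_i|/4$ of the $i$th term of $S^*(x)$. These errors sum to at most $\kappa^2\|b\|_2^2/4$. Lemma 2(b) gives

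$$|S_H(x)-S^*(x)|<\kappa^2\|b\|_2^2/2$$

except with probability $2e^{-cB^2/m}$.

Now remove the conditioning on the training points. The function $S^*$ does not depend on $H$. Given $X^t_{-i}$, the $i$th term of $y_tS^*(X^t)$ has mean $\Delta_i(X^t)^2\ge\kappa^2b_i^2$. By Lemma 2(b), $y_tS^*(X^t)>\kappa^2\|b\|_2^2/2$ except with probability $e^{-cB^2/m}$.

A union bound now shows that, except with probability $\big(2^n(r^4+2n)+n\big)e^{-cB^2/m}$,

$$\mathrm{Label}(G\cup H')=\pm y\quad\text{for every }H'\in\mathcal H.\tag{6}$$

**Remainder of the proof.** Suppose that (6) holds and $\mathcal A(y)=G$. Then $G\in\mathcal H$, and $G$ passes the test of Algorithm 2. Any graph $H$ that passes has $\hat\ell=\mathrm{Label}(H\cup G)$, which equals $\pm y$ by (6). Hence $\hat G=G$. ∎

### Proof of Corollaries 1 and 2

Let $\mathcal A_0$ run the algorithm of [5] on the larger class, breaking ties in favor of the class of the first point. It is symmetric, and it has error at most $\delta$ once $n\ge C(w)\alpha^{-4}\log(m/\delta)$.

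For Corollary 2, use $\mathcal A_0$ in Theorem 2, with $n$ and $r$ large multiples of $\log m$. We may take $\beta=m^{-1/2}$, because $\|b\|_1\le\sqrt m\|b\|_2$ and $\|b\|_2\ge1$. Under dense accuracy, use Theorem 1 instead.

For Corollary 1, the left inequality holds because labels can be ignored. Let $P_0$ have $b_i=\beta$ for all $i$ and all other parameters zero, and let $P_{ij}$ add the coupling $J_{ij}=\alpha$. These models have uniform labels by symmetry, so they belong to $\mathcal M$. Writing $\operatorname{Var}_u$ for the variance at coupling $u$,

$$\mathrm{KL}(P_{ij}\|P_0)=\int_0^\alpha u\operatorname{Var}_u(X_iX_j)\,du\le\alpha^2/2.$$

The inequalities of Fano and of Bretagnolle and Huber [23] give

$$\mathcal R_{\rm sup}(n)\ge1-\frac{n\alpha^2/2+\log2}{\log\binom m2},\qquad \mathcal R_{\rm sup}(n)\ge\tfrac14e^{-n\alpha^2/2}.\tag{7}$$

We consider three ranges of $n$.

- If $n\le d^2\sqrt{\log m}$, then $\alpha d\le w$ and (7) give $\mathcal R_{\rm sup}(n)\ge1-C/\sqrt{\log m}$. Both claims follow.
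- If $d^2\sqrt{\log m}<n\le m^5$, then $\eta\le C/\sqrt{\log m}$ in Theorem 1.
- If $n>m^5$, discard all but $m^5+1$ points and use $\mathcal A_0$, whose error is then $O(1/m)$.

This proves the first claim. For the second, let $d$ be fixed and $d^2\sqrt{\log m}<n\le\sqrt m$. The first term of $\eta$ vanishes for large $m$. Since $\alpha^2/2<\pi/8$, the other two terms are $o(\mathcal R_{\rm sup}(n))$ by (7). ∎

### Proof of Theorem 3

We construct two priors on the family. In both, $h=0$ and $h_0=0$, so the label is uniform. Draw a uniform $k$-subset $S$ of $\{3,\dots,m\}$. Give its sources accuracies $\pm\beta$ with independent uniform signs, and give the other sources in $\{3,\dots,m\}$ accuracy zero.

- Under the first prior, $J=0$ and $b_1=b_2=w$.
- Under the second, $b_1=b_2=0$ and the only edge has $\tanh J_{12}=\tanh^2w$, so that $\alpha\le J_{12}\le w$.

In both cases $(X_1,X_2)$ has zero means and correlation $\tanh^2w$. The first two columns therefore have a common law $\nu$.

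Given the labels, the remaining columns are independent of the first two. Their likelihood ratio with respect to the uniform law $U$ is

$$\Lambda=\mathbb E_b\prod_{t\le n}\prod_{i\ge3}\big(1+y_tX_i^t\tanh b_i\big).$$

Let $(S',b')$ be an independent copy of $(S,b)$. Averaging over the signs gives

$$\mathbb E_U\Lambda^2=\mathbb E\prod_{i\ge3}(1+\tanh b_i\tanh b_i')^n\le\mathbb E\big[\cosh(n\beta^2)^{|S\cap S'|}\big].$$

The hypergeometric variable $|S\cap S'|$ is dominated in convex order by $\mathrm{Bin}(k,k/(m-2))$ [22, Theorem 4]. Hence

$$\mathbb E_U\Lambda^2\le\exp\Big(\frac{k^2(\cosh(n\beta^2)-1)}{m-2}\Big)\le e^{1/20}.$$

For every label vector, the remaining columns are thus within total variation $\frac12\sqrt{e^{1/20}-1}<\frac18$ of $U$. Under either prior, the law of the data is then within $1/8$ of $\nu\otimes U$, so the two laws are within $1/4$ of each other. The two priors have different graphs, so every estimator has average error at least $3/8>1/3$. ∎
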